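# An All-or-Nothing Law for Highly Symmetric Matroids and Linear Sets of Algorithms at Arbitrarily Small Sampling Fractions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Symmetry of a set of algorithms is known to shorten the calculation of its overtraining probability. It is shown that for a wide class of sets symmetry determines the limit of this probability. Consider a matroid of rank $r\le L/4$ on $L$ objects with a transitive group whose point stabilizer has no orbit shorter than $s$ on the other objects. If $rs/L\to\infty$, then $l$ random objects have expected rank $(1-o(1))\min(l,r)$, however small $r/L$ is. For doubly transitive groups, $r\to\infty$ suffices. The proof rests on a threshold inequality for all closure operators with a transitive group, which does not deteriorate as the sampling density decreases. For linear sets of algorithms with such symmetry and a vanishing fraction of label noise, randomized empirical risk minimization passes from guessing to almost error-free classification at $l\sim r$. Extensions to large homogeneous sets and to constant noise with many classes are given.

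**Keywords**—generalizing ability, overtraining probability, randomized learning method, group of symmetries, closure operator, matroid, sharp threshold.

## 1. INTRODUCTION

A learning method overtrains when the algorithm it chooses errs much more often on hidden objects than on observed ones. The combinatorial theory seeks the actual probability of this event, rather than an upper bound for it. Exact formulas are known for model sets such as chains, grids, the Boolean cube, and its layers [1–3]. Frei [1] simplified their derivation by breaking ties at random and summing over the orbits of the group of symmetry. The contribution of each orbit still has to be counted, which is difficult even for Boolean polynomials of bounded degree. In this work, we ask when the group makes such counting unnecessary.

The closest results come from coding theory. Kudekar et al. [4] proved that doubly transitive linear codes of fixed rate achieve the capacity of the erasure channel under bitwise decoding. Kumar, Calderbank, and Pfister [5] replaced double transitivity by the condition $s\to\infty$. In terms of learning, generalization begins abruptly when the sample length reaches the dimension $r$.

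These proofs use general inequalities for symmetric monotone events [6]. At sampling density $p$, such inequalities bound the relative width of the transition by $O(\ln(1/p)/\ln s)$. This says nothing when $r\le L^{0.99}$, whereas a learner usually sees a very small part of all objects. In that range, Reed–Muller codes in $m$ variables of degree at most $m/50$ were treated through their weight distribution, which also gives exact recovery [7, 8].

We prove the following.

- For every closure operator with a transitive group, a slow transition forces a strong correlation between some *two* objects (Theorem 1).
- For a matroid of rank $r\le L/4$ with a transitive group and $rs/L\to\infty$, the transition is abrupt and occurs at $l\sim r$ (Theorem 2). No constant lower bound on $rs/L$ suffices.
- This gives the limit of overtraining for linear sets and for large doubly transitive homogeneous sets other than layers (Theorems 3 and 4). The labels are arbitrary below the threshold, and the noise must vanish above it. Constant random noise is treated when the number of classes grows (Theorem 5).

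Locating the threshold by integrating the learning curve follows [4]. The principle that a slow transition requires a small influential set of coordinates is due to Friedgut and Bourgain [9], and we use the hypercontractive method of [10] to quantify it. The new steps are Lemmas 1 and 3, which exclude such sets.

### 1.1. Definitions

Let $\mathbb X$ be a general sample of $L\ge2$ objects. An algorithm is identified with its vector of errors $a\in\{0,1\}^L$. Its number of errors on $U\subseteq\mathbb X$ is $n(a,U)$, and its frequency of errors is $\nu(a,U)=n(a,U)/|U|$.

The learning sample $X$ is a uniformly random subset of size $l\ge1$. The control sample $\bar X$ is its complement, of size $k=L-l$. Put $\delta(a,X)=\nu(a,\bar X)-\nu(a,X)$.

For a set of algorithms $A$, let $A(X)$ be the set of minimizers of $n(a,X)$. The *randomized method* $\mu$ of [1] chooses a uniform element of $A(X)$. Its *overtraining probability* is

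$$Q_\mu(\varepsilon,A)=\mathbf E\,\frac1{|A(X)|}\sum_{a\in A(X)}[\delta(a,X)\ge\varepsilon].$$

Permutations of objects that preserve $A$ form the group $\mathrm{Sym}(A)$. For a transitive group $G$ on $\mathbb X$, let $s=s(G)$ be the least length of an orbit of the stabilizer $G_x$ on $\mathbb X\setminus x$. Double transitivity means that $s=L-1$. Limits refer to sequences of problems with $L\to\infty$.

### 1.2. Closure of a Sample

A *closure operator* is a monotone mapping of subsets of $\mathbb X$ such that $U\subseteq\mathrm{cl}\,U=\mathrm{cl}\,\mathrm{cl}\,U$. Every set $A$ containing an error-free algorithm defines one:

$$\mathrm{cl}\,U=\{x:\ a(x)=0\text{ for all }a\in A\text{ with }n(a,U)=0\}.\tag{1}$$

These are the objects on which learning from $U$ guarantees a correct answer. This operator is invariant under $\mathrm{Sym}(A)$.

A matroid with rank function $\rho$ has the closure $\mathrm{cl}\,U=\{x:\rho(U\cup x)=\rho(U)\}$. A linear space $K$ of functions on $\mathbb X$ gives a matroid with $\rho(U)=\dim K|_U$. Over $\mathbb F_2$, its closure is (1) with $A=K$.

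Let $X_p$ contain each object independently with probability $p$. For a closure operator invariant under a transitive group, put

$$I_x=[x\in\mathrm{cl}\,X_p],\qquad \theta(p)=\mathbf EI_x,\qquad h(p)=\mathbf P[x\in\mathrm{cl}(X_p\setminus x)],$$

$$\kappa(p)=\max_{x\ne y}\mathrm{Cov}(I_x,I_y).$$

The functions $h\le\theta$ are nondecreasing and do not depend on $x$.

### 1.3. Known Inequalities

Write $\Delta_yF(U)=F(U\cup y)-F(U\setminus y)$ and $\Delta_S=\prod_{y\in S}\Delta_y$. We use four standard facts.

1. *Harris's inequality* [11]. Nondecreasing functions of independent indicators have nonnegative covariance. In particular, $\kappa\ge0$.
2. *The Margulis–Russo formula* [12]. For any real function $F$ of $X_p$,
$$\frac{d}{dp}\mathbf EF=\sum_y\mathbf E\Delta_yF=\frac{\mathrm{Cov}(F,|X_p|)}{p(1-p)}.$$
3. *Bonami's inequality* [12]. Let $u$ be a multilinear polynomial, $\|u\|^2$ the sum of its squared coefficients, and $\zeta$ a vector of independent uniform signs. Then $\mathbf E\,u(\zeta/\sqrt3)^4\le\|u\|^4$.
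4. *Hoeffding's inequality* [13]. The mean of $n$ binary values drawn without replacement falls at least $t$ below the population mean with probability at most $e^{-2nt^2}$.

## 2. SYMMETRY AND THE GROWTH OF THE CLOSURE

Throughout this section, the closure operator is invariant under a transitive group and $0<p\le1/2$. Fix an object $x$ and put $Y=X_p\setminus x$ and $f(Y)=[x\in\mathrm{cl}\,Y]$. Thus $\mathbf Ef=h$.

### 2.1. The Effect of a Few Additional Objects

Adding objects that already belong to the closure changes nothing. This lets us bound the effect of a set of objects by pair covariances alone.

**Lemma 1.** *If $h>0$, then for every $S\subseteq\mathbb X\setminus x$,*

$$\mathbf Ef(Y\cup S)-h\le 2|S|\,\kappa\,h^{-2|S|}.$$

**Proof.** Put $J_y=[y\in\mathrm{cl}\,Y]$ and $J_S=\prod_{y\in S}J_y$. If $J_S=1$, then $\mathrm{cl}(Y\cup S)=\mathrm{cl}\,Y$. Harris's inequality therefore gives

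$$\mathbf EJ_S\cdot\mathbf Ef(Y\cup S)\le\mathbf E\bigl(J_Sf(Y\cup S)\bigr)=\mathbf E\bigl(J_Sf(Y)\bigr)=h\,\mathbf EJ_S+\mathrm{Cov}(f,J_S).\tag{2}$$

As in Newman's covariance inequalities [14], we observe that $\sum_{y\in S}J_y-J_S$ is nondecreasing. Hence $\mathrm{Cov}(f,J_S)\le\sum_{y\in S}\mathrm{Cov}(f,J_y)$.

Now condition $I_x$ and $I_y$ on the indicator $[x\in X_p]$. Both conditional means are nondecreasing in it. The conditional covariance is zero if $x\in X_p$ and equals $\mathrm{Cov}(f,J_y)$ otherwise. Thus $(1-p)\mathrm{Cov}(f,J_y)\le\kappa$, and $\mathrm{Cov}(f,J_S)\le2|S|\kappa$.

Finally, the increasing events $x\in\mathrm{cl}\,Y$ and $y\in\mathrm{cl}(Y\cup x)$ each have probability at least $h$. Together they imply $J_y=1$. By Harris's inequality, $\mathbf EJ_y\ge h^2$ and $\mathbf EJ_S\ge h^{2|S|}$. It remains to divide (2) by $\mathbf EJ_S$. ∎

### 2.2. A Threshold Inequality Uniform in the Density

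Put $\sigma^2=p(1-p)$ and $\chi_y=([y\in X_p]-p)/\sigma$. Every function $g$ of $X_p$ has an orthonormal expansion $g=\sum_S\hat g(S)\prod_{y\in S}\chi_y$. The next lemma and its method come from Keevash, Lifshitz, Long, and Minzer [10]. We include a proof of the form we need.

**Lemma 2.** *Let $g$ take the values 0 and 1, and let $\mathbf E(\Delta_Sg)^2\le b$ for all $|S|\le d$. Then*

$$\sum_{|S|\le d}\hat g(S)^2\le(32^db)^{1/3}\,\mathbf Eg.$$

**Proof.** Both $\mathbf E\chi_y^4$ and $(\mathbf E\chi_y^3)^2$ are at most $\sigma^{-2}$. For real $t,w$, we have $|tw^3|/(2\sigma)\le t^2w^2/2+w^4/(8\sigma^2)$. Expanding the fourth power gives

$$\mathbf E(t+w\chi_y/2)^4\le t^4+2t^2w^2+\sigma^{-2}w^4\le\mathbf E(t+w\zeta_y/\sqrt3)^4+\sigma^{-2}w^4.$$

Apply this to the variables of a multilinear polynomial $u$ one at a time, and then use Bonami's inequality. With $\partial_S$ denoting the mixed partial derivative,

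$$\mathbf E\,u(\chi/2)^4\le\sum_S\sigma^{-2|S|}\,\mathbf E\,(\partial_Su)(\zeta/\sqrt3)^4\le\sum_S\sigma^{-2|S|}\|\partial_Su\|^4.$$

Let $v$ be the part of the expansion of $g$ of degree at most $d$, and take $u(z)=v(2z)$. For $|S|\le d$,

$$\|\partial_Su\|^2\le4^d\|\partial_Sv\|^2,\qquad \sigma^{-2|S|}\|\partial_Sv\|^2\le\mathbf E(\Delta_Sg)^2\le b.$$

Also $\sum_S\|\partial_Sv\|^2\le2^d\|v\|^2$. Therefore $\mathbf Ev(\chi)^4\le32^db\|v\|^2$. By Hölder's inequality,

$$\|v\|^8=\bigl(\mathbf E\,g\,v(\chi)\bigr)^4\le(\mathbf Eg)^3\,32^db\,\|v\|^2,$$

which is the claim. ∎

**Theorem 1.** *Let a closure operator be invariant under a transitive group. Let $0<p\le1/2$, $h=h(p)>0$, and $\kappa(p)\le\beta$, where $0<\beta<1$. Then*

$$p\,h'(p)\ \ge\ \frac{h(1-h)}{8\ln(8/h)}\,\ln\frac1\beta.\tag{3}$$

**Proof.** Let $T\subseteq\mathbb X\setminus x$ and $1\le|T|\le d$. We have $|\Delta_Tf|\le2^d$, and $\Delta_Tf=0$ unless $f(Y\cup T)\ne f(Y\setminus T)$. The latter event is independent of the event $Y\cap T=\emptyset$, whose probability is at least $2^{-d}$. When both occur, $f(Y\cup T)-f(Y)=1$. So Lemma 1 gives

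$$\mathbf E(\Delta_Tf)^2\le8^d\bigl(\mathbf Ef(Y\cup T)-h\bigr)\le8^d\cdot2d\,\beta h^{-2d}\le(16/h^2)^d\beta.$$

Each $\Delta_yf$ takes the values 0 and 1. Lemma 2, applied to it with degree $d-1$, yields

$$\sigma^{-2}\sum_{S\ni y,\ |S|\le d}\hat f(S)^2\le(8/h)^d\beta^{1/3}\,\mathbf E\Delta_yf.$$

We sum this over $y$ to bound the levels from 1 to $d$. For higher levels, we use $\sum_S|S|\hat f(S)^2=\sigma^2\sum_y\mathbf E\Delta_yf=\sigma^2h'$. Thus, for every integer $d\ge0$,

$$h(1-h)=\sum_{S\ne\emptyset}\hat f(S)^2\le p\,h'\Bigl((8/h)^d\beta^{1/3}+\frac1{d+1}\Bigr).$$

Put $z=\frac16\ln(1/\beta)$ and $d=\lfloor z/\ln(8/h)\rfloor$. The expression in parentheses is at most

$$e^{-z}+\frac{\ln(8/h)}z\le\frac{e^{-1}+\ln(8/h)}{z}\le\frac{8\ln(8/h)}{\ln(1/\beta)}.$$

The theorem is proved. ∎

Since $8\int_0^1\ln(8/t)\,dt<25$, integration gives the following bound.

**Corollary 1.** *For $0<P\le1/2$ and $0<\beta<1$,*

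$$\int_0^Ph(1-h)\,dp\le\frac{25P}{\ln(1/\beta)}+\frac14\,\mathrm{mes}\{p\in(0,P]:\kappa(p)>\beta\}.\tag{4}$$

No linear structure has been used so far. Under double transitivity, concentration of the size of the closure already forces a jump.

**Corollary 2.** *Let the sets $A$ contain an error-free algorithm and have doubly transitive groups $\mathrm{Sym}(A)$. Suppose that $h(p_0)=1/2$ with $0<p_0\le1/4$, and that the variance of $|\mathrm{cl}\,X_{\alpha p_0}|/L$ tends to zero for almost every $\alpha\in(0,2)$. Then $h(\alpha p_0)\to[\alpha>1]$ for every $\alpha\in(0,2)$ other than 1.*

**Proof.** All pair covariances are equal, so $\kappa$ is at most twice this variance. Apply (4) with $P=2p_0$ and arbitrarily small fixed $\beta$. The integral is $o(p_0)$, and the claim follows from the monotonicity of $h$. ∎

### 2.3. The All-or-Nothing Law for Matroids

In a matroid, the rank function bounds the covariances.

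**Lemma 3.** *For a matroid with a transitive group and for $0<u\le1-p$,*

$$\kappa(p)\le\frac{p\,\theta'(p)}{us}+\theta(p+u)-\theta(p).$$

**Proof.** Fix $y\ne x$, and let $N$ be its orbit under $G_x$. Let $Z$ contain each element of $N$ independently with probability $u$, independently of $X_p$. Define two functions of $X_p$:

$$\Phi=\mathbf E_Z\,\rho(X_p\cup Z)-\rho(X_p),\qquad\Psi=u\sum_{z\in N}(1-I_z).$$

The increment of the rank is at most the number of $z\in Z$ outside $\mathrm{cl}\,X_p$. Hence $\Phi\le\Psi$. The increment is at least the number of $z\in Z$ outside $\mathrm{cl}(X_p\cup(Z\setminus z))$. Since $X_p\cup Z$ is stochastically dominated by $X_{p+u}$, we get $\mathbf E\Phi\ge u|N|(1-\theta(p+u))$. Therefore

$$-\mathrm{Cov}(I_x,\Psi-\Phi)\le\mathbf E(\Psi-\Phi)\le u|N|\bigl(\theta(p+u)-\theta(p)\bigr).$$

The function $\Phi+|X_p|$ is nondecreasing, because $|U|-\rho(U)$ is. By Harris's inequality,

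$$-\mathrm{Cov}(I_x,\Phi)\le\mathrm{Cov}(I_x,|X_p|)\le p\,\theta'(p).$$

Add the two inequalities. By symmetry, the left side is $-\mathrm{Cov}(I_x,\Psi)=u|N|\,\mathrm{Cov}(I_x,I_y)$. Dividing by $u|N|$ and using $|N|\ge s$ proves the lemma. ∎

**Theorem 2.** *Let a matroid of rank $r\le L/4$ on $L$ objects be invariant under a transitive group, and let $\Lambda=rs/L>1$. Then, for a uniformly random set $X$ of any size $l$,*

$$(1-\gamma)\min(l,r)\le\mathbf E\rho(X)\le\min(l,r),\qquad\gamma=\frac{810}{\ln\Lambda}.\tag{5}$$

**Proof.** The upper bound is obvious. Put $R=r/L$ and $u=R/\sqrt\Lambda$, so that $us=\sqrt\Lambda$. Lemma 3 gives

$$\int_0^{2R}\kappa\,dp\le\frac{2R}{us}+u=\frac{3R}{\sqrt\Lambda}.$$

Take $P=2R$ and $\beta=\Lambda^{-1/4}$ in (4). By Markov's inequality,

$$W:=\int_0^{2R}h(1-h)\,dp\le\frac{200R}{\ln\Lambda}+\frac{3R}{4\Lambda^{1/4}}\le\frac{202R}{\ln\Lambda}.$$

The Margulis–Russo formula gives $\frac d{dp}\mathbf E\rho(X_p)=L(1-h)$. In particular, $\int_0^1(1-h)\,dp=R$, and

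$$D:=\frac{r-\mathbf E\rho(X_R)}L=\int_0^Rh\,dp=\int_R^1(1-h)\,dp.$$

If $h(R)\le1/2$, the first integral is at most $2W$.

Suppose that $h(R)>1/2$. The union of independent copies of $X_p$ and $X_R$ has density at most $p+R$. Hence, whenever $p+R\le1$,

$$1-h(p+R)\le(1-h(p))(1-h(R))\le\tfrac12(1-h(p)).$$

The second integral is then at most $2\int_R^{2R}(1-h)\,dp\le4W$. In both cases $D\le\gamma R$.

It remains to fix the sample size. Let $\rho_j$ be the expected rank of $j$ random distinct objects. Let $h_j$ be the probability that their closure contains a further random object. Then $\rho_{j+1}-\rho_j=1-h_j$, and $h_j$ is nondecreasing, so $\rho_j$ is concave. Since $\mathbf E|X_R|=r$, Jensen's inequality gives

$$\rho_r\ge\mathbf E\rho(X_R)\ge(1-\gamma)r.$$

Concavity proves (5) for $l\le r$, and monotonicity proves it for $l\ge r$. ∎

The sums $\sum_{j<r}h_j$ and $\sum_{r\le j<L}(1-h_j)$ both equal $r-\rho_r$. Monotonicity of $h_j$ therefore gives the following.

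**Corollary 3.** *Under the conditions of Theorem 2,*

$$h_j\le\frac{\gamma r}{r-j}\quad(j<r),\qquad 1-h_j\le\frac{\gamma r}{j-r}\quad(r<j<L).$$

For instance, the entries of a generic complex $n\times n$ matrix of rank $d\le n/8$ form an algebraic matroid with $r=d(2n-d)$. Row and column permutations give $s=n-1$ and $\Lambda\ge d$. If $d\to\infty$, the fraction of hidden entries determined up to finitely many values jumps from 0 to 1 at $l\sim r$.

### 2.4. Necessity of the Assumptions

**Example 1.** Fix $t\ge5$. Divide the objects into $n$ blocks, each a copy of $\mathbb F_2^t\setminus0$, and take all functions that are linear on every block. Here $r=nt$, $s=2^t-2$, and $\Lambda\ge t-1$. The ratio $\mathbf E\rho(X_R)/r$ is less than one and does not depend on $n$. Since $|\rho_r-\mathbf E\rho(X_R)|\le\sqrt r$, the ratio $\rho_r/r$ does not tend to one. Thus the condition $\Lambda\to\infty$ cannot be replaced by any constant lower bound.

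**Example 2.** Let $\mathbb X=\mathbb F_2^m\setminus0$. Call a set *free* if it has no three elements with zero sum. Let $A$ consist of the zero vector and the indicators of complements of free sets. Then $\mathrm{Sym}(A)$ is doubly transitive. The closure of $U$ is $U$ if $U$ is free, and $\mathbb X$ otherwise.

For $p=\alpha L^{-2/3}$, the number of zero-sum triples in $X_p\setminus x$ is asymptotically Poisson, and $h(p)\to1-e^{-\alpha^3/6}$. So symmetry alone does not force a jump for general closures. The variance assumption in Corollary 2 cannot be dropped.

## 3. LIMITS OF THE OVERTRAINING PROBABILITY

In this section $l\le L/2$. For random quantities, $o(\cdot)$ is understood in probability.

### 3.1. Linear Sets and Unions of Their Translates

With two classes, changing the labels of the objects adds a fixed vector modulo 2 to all vectors of errors. We enlarge the group of symmetry to make it independent of the labels.

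**Definition.** Let $H(A)$ be the group of maps $a\mapsto\pi a+b$ that preserve $A$, where $\pi$ permutes the objects and $b\in\mathbb F_2^L$. The permutations that occur form a group $\Gamma(A)\supseteq\mathrm{Sym}(A)$. The space of *periods* is $K(A)=\{v:A+v=A\}$. The set $A$ is *linear* if it is a single coset of $K(A)$. It is *homogeneous* if $H(A)$ is transitive on $A$.

The space $K(A)$ is invariant under $\Gamma(A)$, and $|H(A)|=|\Gamma(A)|\,|K(A)|$.

**Theorem 3.** *Let $\Gamma(A)$ be transitive, $s=s(\Gamma(A))$, $r=\dim K(A)\le L/4$, and $rs/L\to\infty$. Let $l\le L/2$, and fix $\varepsilon\in(0,1]$.*

*(a) If $\limsup l/r<1$, the frequencies of errors of the randomized method tend in probability to 0 on the learning sample and to $1/2$ on the control sample. Hence*

$$Q_\mu(\varepsilon,A)\to[\varepsilon<1/2]\qquad(\varepsilon\ne1/2).$$

*(b) Suppose that $\liminf l/r>1$, that $\log_2|A|=(1+o(1))r$, and that the best algorithm makes $o(L)$ errors. Then $Q_\mu(\varepsilon,A)\to0$, and the same holds for every other way of breaking ties.*

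**Proof.** Let $\rho$ be the rank function of $K=K(A)$. Theorem 2 applies with $\gamma\to0$, and $r\ge\Lambda\to\infty$.

(a) Adding a period can remove all errors on a maximal independent subset of $X$. So the chosen algorithm makes at most $l-\rho(X)$ errors on $X$. The expectation of this number is at most $\gamma l$.

Let $K_X$ be the space of periods vanishing on $X$. The set $A(X)$ is invariant under $K_X$. We may therefore add an independent uniform $v\in K_X$ to the chosen algorithm $a$ without changing its distribution. Put

$$B=1-2\nu(a+v,\bar X)=\frac1k\sum_{x\in\bar X}(-1)^{a(x)+v(x)}.$$

When $B^2$ is averaged over $v$, a pair $x\ne y$ contributes zero unless $v(x)=v(y)$ for all $v\in K_X$. In that case $y\in\mathrm{cl}(X\cup x)$. By Corollary 3,

$$\mathbf EB^2\le\frac1k+h_{l+1}\le\frac1k+\frac{\gamma r}{r-l-1}\to0.$$

(b) By Markov's inequality, there is a sequence $\tau\to0$ such that the best algorithm makes at most $\tau l$ errors on $X$ with probability tending to one. The same is then true of all algorithms in $A(X)$.

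Split $X$ at random into $X'$ of size $r$ and $X''$ of size $l-r$. The number of $a\in A$ with $n(a,X')\le\tau l$ is at most

$$\frac{|A|}{|K|}\;2^{\,r-\rho(X')}\sum_{j\le\tau l}\binom lj=2^{o(l)}$$

by Theorem 2. Condition on $X'$. An algorithm with $\nu(a,\bar X)\ge\varepsilon$ must have frequency at least $\varepsilon/2$ on $\mathbb X\setminus X'$. For each algorithm with the latter property, Hoeffding's inequality gives

$$\mathbf P[\nu(a,X'')\le\varepsilon/4]\le e^{-\varepsilon^2(l-r)/8}.$$

Since $l-r$ is of order $l$, we eventually have $\tau l\le\varepsilon(l-r)/4$. A union bound shows that, with probability tending to one, every $a\in A(X)$ satisfies $\nu(a,\bar X)<\varepsilon$. ∎

The limit in (a) is that of the whole Boolean cube [1, Theorem 6], although $A$ may be a minute part of the cube. The theorem covers every affine-invariant space of Boolean functions on a finite field with $r\to\infty$ and $r\le L/4$, including spaces of polynomials and extended primitive BCH codes. No information on their weights is needed.

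### 3.2. Homogeneous Sets

The complete $m$-layer consists of all algorithms with exactly $m$ errors. It is homogeneous and fully symmetric, but for $m=o(L)$ its deviation of frequencies tends to zero for every $l\le L/2$. Among large doubly transitive homogeneous sets, layers are the only exception to the law.

**Theorem 4.** *Let the sets $A$ be homogeneous and the groups $\Gamma(A)$ doubly transitive. Suppose that $r_*=\log_2|A|$ satisfies $r_*\le L/4$ and $r_*/\ln^3L\to\infty$. Suppose also that $A$ is not a translate of a complete layer or of the union of two layers $m$ and $L-m$. Then statements (a) and (b) of Theorem 3 hold, for $l\le L/2$, with $r_*$ in place of $r$.*

**Proof.** Pyber [15] proved that a doubly transitive group of degree $L$ not containing the alternating group $\mathrm{Alt}_L$ has order $\exp(O(\ln^3L))$. Homogeneity gives $|K|\le|A|\le|\Gamma||K|$. So, if $\Gamma\not\supseteq\mathrm{Alt}_L$, then $\dim K=(1-o(1))r_*$ and Theorem 3 applies.

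Now let $\Gamma\supseteq\mathrm{Alt}_L$ and $L\ge7$. We show that $A$ is one of the excluded sets.

If $v\in K$ were nonconstant, then $v+\pi v$ would have weight two for a suitable 3-cycle $\pi$. All vectors of even weight would then lie in $K$, contrary to $r_*\le L/4$. Thus $K$ contains only constants.

Write vectors in the $\pm1$ notation. The elements $g\in H(A)$ become signed permutation matrices and act on matrices by $M\mapsto gMg^{\mathsf T}$. The periods act trivially, so this is an action of $\Gamma$.

The stabilizer of the ordered pair $(1,2)$ in $\mathrm{Alt}_L$ has no subgroup of index two. It therefore fixes the matrix unit $E_{12}$. Summing the orbit of $E_{12}$ gives an $\mathrm{Alt}_L$-invariant matrix $M$ with zero diagonal and all other entries $\pm1$. Such a matrix is unique up to sign.

The product $M_{ij}M_{jt}M_{ti}$ is unaffected by sign changes of coordinates. By triple transitivity, it is the same for all distinct $i,j,t$. Choose the sign of $M$ so that it equals 1. Then $M_{jt}=M_{1j}M_{t1}$ for distinct $j,t\ne1$. It follows that any three of the numbers $M_{1j}M_{j1}$ have product 1, so all of them equal 1. Hence $M_{ij}=w_iw_j$ for $i\ne j$, where $w_1=1$ and $w_j=M_{1j}$.

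Every element of $\Gamma$ sends $M$ to an $\mathrm{Alt}_L$-invariant matrix with the same triple products, that is, to $M$. So $H(A)$ preserves $\{w,-w\}$. Translate $A$ so that $w$ becomes the error-free vector. Each element of $H(A)$ is now a permutation, possibly followed by complementing all errors. The squares of these elements include all 3-cycles, so $A$ is a union of layers. Being a single orbit, it lies within two layers $m$ and $L-m$. ∎

### 3.3. Constant Noise and Many Classes

Let the classes be the elements of $\mathbb F_q$. Let the classifiers form a subspace $C\subseteq\mathbb F_q^L$ of dimension $r\le L/4$, invariant under a transitive group. Fix $c_0\in C$ and mark each object independently with a fixed probability $\eta\in(0,1)$. An unmarked object $x$ has label $c_0(x)$. A marked object has an independent uniform label.

**Theorem 5.** *Let $q\to\infty$, $rs/L\to\infty$, $l\le L/2$, and $l/r\to\alpha\in(1,\infty)$. For every method of empirical risk minimization, the deviation of frequencies satisfies*

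$$\delta\to\begin{cases}1/\alpha,&(1-\eta)\alpha<1,\\0,&(1-\eta)\alpha>1,\end{cases}$$

*in probability over the labels and the decomposition.*

**Proof.** We may take $c_0=0$. Let $S$ be a sample of size of order $r$, independent of the labels. For $T\subseteq S$, let $T_0$ and $T_1$ be its unmarked and marked parts. Given the marks, the probability that some classifier is correct on all of $T$ is at most $q^{\,r-\rho(T_0)-|T_1|}$. There are only $2^{|S|}=q^{o(r)}$ sets $T$. Hence, simultaneously for all sets $T$ on which some classifier is correct,

$$|T_1|\le r-\rho(T_0)+o(r).\tag{6}$$

*Case 1: $(1-\eta)\alpha<1$.* Choose $\beta\in(0,1)$ with $(1-\eta)(\alpha+\beta)<1$. After the minimizer is chosen, draw a uniform set $V\subseteq\bar X$ of size $\lfloor\beta r\rfloor$, and put $S=X\cup V$.

The unmarked part $S_0$ is uniform given its size, which is below $r$ with probability tending to one. By Theorem 2,

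$$|T_0|-\rho(T_0)\le|S_0|-\rho(S_0)=o(r).$$

By (6), no classifier is correct on more than $r+o(r)$ objects of $S$. The minimizer is correct on at least $\rho(X)=r-o(r)$ objects of $X$, and hence on only $o(r)$ objects of $V$. Since $V$ was drawn afterwards, its control frequency of errors tends to 1. Its learning frequency tends to $1-1/\alpha$.

*Case 2: $(1-\eta)\alpha>1$.* Put $S=X$. Let $T$ be the set of objects of $X$ on which the minimizer is correct, and let $U=S_0\setminus T_0$. Comparison with $c_0$ gives $|U|\le|T_1|$.

Choose $\beta>0$ with $(1-\beta)(1-\eta)\alpha>1$. After the minimizer is chosen, form $V$ by taking each element of $S_0$ independently with probability $\beta$. Theorem 2 gives $\rho(S_0\setminus V)=r-o(r)$. Since $S_0\setminus V\subseteq T_0\cup(U\setminus V)$, inequality (6) yields

$$|U|\le|T_1|\le|U\setminus V|+o(r)=(1-\beta)|U|+o(r).$$

Thus $|U|$ and $|T_1|$ are $o(r)$, and the learning frequency of errors tends to $\eta$.

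It remains to show that $\mathrm{cl}\,T_0$, on which the minimizer agrees with $c_0$, misses only $o(L)$ objects. Order $S_0$ at random, and let $X'$ consist of its first $r$ elements. Then $\rho(T_0\cap X')=r-o(r)$. So $\mathrm{cl}\,T_0=\mathrm{cl}\,B$ for a set $B\subseteq S_0$ that differs from $X'$ in $o(r)$ elements.

There are $2^{o(r)}$ possible sets of positions of $B$ in the ordering. Fix one of them, and condition on the objects of $X'\cup B$. The remaining objects of $S_0$ form a uniform sample of size of order $r$ from the rest of $\mathbb X$. Suppose that $\mathrm{cl}\,B$ misses at least $\varepsilon L$ objects, with $\varepsilon>0$ fixed. Only $o(r)$ of them lie in $X'\cup B$. By Hoeffding's inequality, the remaining sample then contains only $o(r)$ of them with probability $e^{-\Omega(r)}$. A union bound excludes this possibility. Hence the control frequency also tends to $\eta$. ∎

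## 4. CONCLUSIONS

For a matroid of rank $r\le L/4$ with a transitive group, the single condition $rs/L\to\infty$ forces an abrupt transition at $l\sim r$, however small the observed part of the general sample is. This gives the limit of the overtraining probability for linear sets with such symmetry without counting algorithms or decompositions, provided the noise vanishes above the threshold. Among the doubly transitive homogeneous sets of the sizes in Theorem 4, only translates of layers and of pairs of complementary layers are exempt.

The results concern frequencies of errors and do not assert exact recovery of the target. We do not determine the best order of the error term in (5). For two classes, the behavior above $l\sim r$ under noise of constant frequency is not covered.
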